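# The Exact Benefit of Diversity: Asymptotically Optimal Scoring from Comparisons and Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can be saved by asking for both ratings and comparisons? Fageot et al. (2026) observed a gain in simulations of their SCoRa model. We determine this gain for SCoRa without embeddings and with known root laws, such as symmetric finite scales or the uniform slider.

We prove that the least cost of estimating each score difference to a prescribed tolerance, with error probability $\delta$, is $(2+o(1))\log(1/\delta)\,\Gamma$. Here $\Gamma$ is the price of the cheapest resistor network that meets the tolerances. The lower bound covers all adaptive protocols, and one protocol matches it without knowing the scores. The limit requires $\delta\to0$ and polylogarithmically small tolerances, and it is uniform over all score vectors, however spread out. At tolerance $\varepsilon$, the protocol withstands $\log(1/\delta)/\varepsilon$ adversarial edits, up to polylogarithmic factors, at no first-order cost.

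We then compute $\Gamma$ for crowded catalogues, where it is optimal to rate the middle and compare the extremes. For polarized catalogues, mixing can give a polynomial speedup. We find its largest possible exponent for all evenly spaced scales and the slider.

## 1 Introduction

A platform that learns from human judgments must decide what to ask. A rating is cheap, but it says little about an entity that nearly everyone likes. A comparison is dearer, but it stays informative at any level of quality, provided that a close opponent can be found.

Fageot et al. (2026) placed both signals in one model, SCoRa, in which a rating is a comparison with a latent threshold. In simulations with heavy-tailed scores, active sampling and a top-weighted metric, a split budget did better than either signal alone. This leaves open *when mixing beats the best possible use of each signal, by how much, and how the budget should be spent.*

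The obstacle is saturation. The information in an answer can be exponentially small in an unknown score difference. Finding out which questions are worth asking could therefore cost more than asking them. We show that, at fine tolerances, this search costs a vanishing fraction of the optimal budget for every score vector.

**Related works.** Shah et al. (2016) compare cardinal and ordinal measurements through minimax rates, for fixed designs and bounded scores. Errors on a given comparison graph are studied by Hendrickx et al. (2019), who relate them to effective resistance, and recently by Han et al. (2026) and Yang and Ma (2026).

Work on active mixing has focused on selection. Zeng et al. (2026) study best-arm identification with hybrid feedback. Goldberger and Rudi (2026b) give a consistent Bayesian policy for top-$k$ selection. With comparisons only and bounded scores, Goldberger and Rudi (2026a) attain the optimal top-$k$ identification cost for a fixed instance as $\delta\to0$.

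Our benchmark is a locally optimal design (Elfving, 1952; Chernoff, 1953), related to the resistance minimization of Ghosh et al. (2008). Approaching such a design for a *fixed* parameter is classical, and Li and Zhao (2024) give a recent treatment on compact parameter sets. Finite-sample analyses such as that of Jun et al. (2021) pay a burn-in that depends on a bound on the scores. We need no such bound.

The closest algorithm is that of Chierichetti et al. (2026), who learn Bradley–Terry choice probabilities with unbounded scores at the optimal worst-case order. We borrow their idea of clustering entities and linking the cluster centers by short trees. Their task allows very large gaps to be treated as infinite. Ours requires measuring them, through the cheapest mix of signals.

**Contributions.** Throughout, there are no embeddings, and the root laws are known and regular (Definition 2.1).

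First, we bound the cost of scoring from both sides, for every score vector. The bounds match to first order as the error probability and the tolerances vanish (Corollary 3.3). They allow tighter tolerances for better entities, a restriction to the top $k$, and adversarial edits that steer later queries.

Second, we obtain the optimal mix in closed form when $n$ scores and the threshold span a range $o(\log n)$. For Gaussian scores and a common evenly spaced scale or slider, mixing wins to first order exactly when a comparison costs more than two ratings. No top-weighted metric is needed.

Third, we determine the largest possible benefit. Some catalogues of $A$ entities have a mixed design of cost $O(A)$, while either binary signal alone costs $\Omega(A^2)$. With five-level ratings and binary comparisons, this becomes $\Omega(A^8)$. Both exponents are optimal.

**Structure.** Section 2 sets up the problem and Section 3 states the optimal cost. Section 4 derives the benefit of mixing, and Section 5 concludes. The appendices contain the longer proofs.

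## 2 The Elicitation Model

### 2.1 Comparisons and Ratings

Entities $a\in[A]$ have arbitrary scores $\theta_a\in\mathbb R$. An additional vertex $0$ carries the unknown threshold $\theta_0$. We write $\theta_{uv}=\theta_u-\theta_v$.

A *query* $q=(u,v)$ is a pair of distinct vertices, with a fixed orientation. If it contains $0$, it is a rating, with root law $g$ and price $c_r>0$. Otherwise it is a comparison, with root law $f$ and price $c_c>0$. Let $c_q$ be its price and $\Phi_q$ the cumulant generating function of its root law.

As in the generalized Bradley–Terry model (Fageot et al., 2024), each answer is an independent draw with density $\exp(x\theta_q-\Phi_q(\theta_q))$ with respect to the root law. Its mean is $\Phi_q'(\theta_q)$ and its variance is $I_q=\Phi_q''(\theta_q)$.

**Definition 2.1.** A root law is *regular* if it is symmetric, supported in $[-1,1]$, not a point mass, and
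$$\sup_{1\le x\le y}\frac{y^2\Phi''(y)}{x^2\Phi''(x)}<\infty .$$

For a finite support, $\Phi''(x)\asymp e^{-s|x|}$, where $s$ is the gap between the two largest values. For the $j$-ary law, which is uniform on $j$ evenly spaced values from $-1$ to $1$, we have $s=2/(j-1)$. For the uniform law on $[-1,1]$, called the *slider* or $\infty$-ary law, $\Phi''(x)\asymp(1+x^2)^{-1}$. All these laws are regular. We assume that $f$ and $g$ are regular and known.

### 2.2 Protocols

Let $\theta_{(1)}\ge\dots\ge\theta_{(A)}$ be the ordered entity scores, and set $\theta_{(A+1)}=-\infty$. Fix $2\le k\le A$. The *targets* are $T=\{a:\theta_a\ge\theta_{(k)}\}$.

Each pair of entities has a tolerance $\varepsilon_{ab}\in[\varepsilon_-,\varepsilon_+]$, where $0<\varepsilon_-\le\varepsilon_+\le1$. It may be any known function of $(\theta_{(1)}-\theta_a,\theta_{(1)}-\theta_b)$ whose logarithm is $K$-Lipschitz in the sup norm, with $K\ge1$. This allows an exponential emphasis on top entities. The letters $c,C$ denote positive constants that depend only on $f,g,c_c,c_r,K$.

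A *protocol* chooses queries adaptively, stops, and outputs scores $\hat\theta$. An adversary may replace up to $m$ answers by arbitrary values in $[-1,1]$. It sees $\theta$, the past, and the current honest answer.

**Definition 2.2.** Let $0<\delta\le1/10$. A protocol is *$(\delta,m)$-accurate* if, for every $\theta$, every adversary and all distinct $a,b\in T$,
$$\mathbb P\big(\text{it stops and }|\hat\theta_{ab}-\theta_{ab}|\le\varepsilon_{ab}\big)\ge1-\delta .$$
It *costs at most $B$ at $\theta$* if, against every adversary, it stops having spent at most $B$ with probability at least $1-\delta$.

Replacing $\delta$ by $\delta/A^2$ gives a simultaneous guarantee for all pairs. We write $L=\log(1/\delta)$.

### 2.3 Designs as Resistor Networks

The *length* of a query is $d_q=\sqrt{c_q/I_q}$. Asking it $N$ times buys a conductance $w_q=NI_q$ at cost $d_q^2w_q$. A *design* is a vector $w\ge0$, with cost $|w|=\sum_qd_q^2w_q$. For a function $h$ on the vertices, write $h_q=h_u-h_v$. The energy and the effective resistance are given by
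$$\mathcal E_w(h)=\sum_qw_qh_q^2,\qquad \frac1{R_{ab}(w)}=\min\{\mathcal E_w(h):h_a=1,\ h_b=0,\ 0\le h\le1\}.$$
We use the standard facts on electrical networks from Lyons and Peres (2016, Chapter 2).

**Definition 2.3.** The *network price* of a set $U$ of entities is
$$\Gamma(U)=\min\{|w|:R_{ab}(w)\le\varepsilon_{ab}^2\text{ for all distinct }a,b\in U\}.$$
The design may use vertices outside $U$. We write $\Gamma_1$ when all tolerances equal $1$. We write $\Gamma^c$ and $\Gamma^r$ when only comparisons or only ratings are allowed.

This is a convex program, whose coefficients depend on the unknown scores.

## 3 Optimality and Resilience

The lower bound holds at each individual score vector.

**Theorem 3.1 (Lower bound).** Let $T^-=\{a:\theta_a\ge\theta_{(k+1)}+2\varepsilon_+\}$. If a $(\delta,m)$-accurate protocol costs at most $B$ at $\theta$, then
$$B\ge e^{-C(\varepsilon_++L^{-1/2})}\,2L\,\Gamma(T^-).$$

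*Proof.* See Appendix B. ∎

Our main theorem matches it with no knowledge of the scores or of their range.

**Theorem 3.2 (An optimal protocol).** Let $0<\eta\le c/\log(A/\varepsilon_-)$ and $T^+=\{a:\theta_a\ge\theta_{(k)}-\eta\}$. There is a $(\delta,m)$-accurate protocol which, at every $\theta$, costs at most
$$(1+C\eta)\,2\log(4/\delta)\,\Gamma(T^+)\;+\;C\eta^{-20}\,\frac{(L+m)^2}{L}\,\big(A+\Gamma_1(T^+)\big).$$

*Proof.* A pilot phase locates the useful vertices by searching for short routes between them. A packing argument charges this search to $A+\Gamma_1(T^+)$. The protocol then runs the estimated optimal design. Its measurements have exponentially small bias, because ordinary biases could accumulate along up to $A$ comparisons. See Appendices A, C and D. ∎

**Corollary 3.3 (Exact cost).** Let $k=A$. Consider any sequence of problems with $\delta\to0$ and
$$\varepsilon_+\,(1+m/L)\,\log^{10}(A/\varepsilon_-)\to0. \tag{1}$$
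Uniformly over $\theta\in\mathbb R^{A+1}$, the optimal cost is $(2+o(1))\,L\,\Gamma(T)$, and one protocol attains it at all $\theta$.

For $k<A$, put $\eta=c/\log(A/\varepsilon_-)$. The same formula holds if, in addition, $\theta_{(k)}-\theta_{(k+1)}>\eta$ and $A\eta^{-20}(1+m/L)^2=o(\Gamma(T))$.

*Proof.* Use this value of $\eta$ in both cases. It tends to $0$, and eventually $T^-=T=T^+$. Scaling gives $\Gamma_1(T)\le\varepsilon_+^2\Gamma(T)$. When $k=A$, Lemma A.2 gives $A\le C\Gamma_1(T)$. The second term in Theorem 3.2 is therefore negligible. ∎

**Remark 3.4 (Resilience).** At a constant tolerance $\varepsilon$, condition (1) allows $m$ to be $L/\varepsilon$ up to polylogarithmic factors. In general, this order cannot be improved.

Take $A=2$ and $\theta=0$, so that $\Gamma\asymp\varepsilon^{-2}$. If $\theta_1$ is raised by $3\varepsilon$, the adversary can imitate $\theta=0$ by editing each answer with probability at most $C\varepsilon$. With probability $0.9$, its budget lasts for $cm/\varepsilon$ answers. An accurate protocol thus costs at least $cm/\varepsilon$ at $\theta=0$, which dominates $L\Gamma$ when $m\gg L/\varepsilon$.

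**Remark 3.5 (Single signals).** Both theorems hold for comparison-only protocols, with $\Gamma^c$ in place of $\Gamma$. For $k=A$, they also hold for rating-only protocols, with $\Gamma^r$ (Appendix D.5). Comparing network prices thus compares the best protocols of each kind.

## 4 When Should One Use Both?

### 4.1 Crowded Catalogues

Define the unit prices
$$p_a^r=\frac{c_r}{\Phi_g''(\theta_a-\theta_0)},\qquad p^c=\frac{c_c}{2\Phi_f''(0)}.$$

**Theorem 4.1 (Rate the middle, compare the extremes).** Assume that $\Phi_f''$ is maximal at $0$. Let $U$ consist of $n\to\infty$ entities whose scores, together with $\theta_0$, lie in an interval of length $o(\log n)$. Let $\varepsilon_{ab}^2=v_a+v_b$, where $|\log(v_a/v_b)|\le K|\theta_{ab}|$. Then
$$\Gamma(U)\sim\sum_{a\in U}\frac{\min\{p_a^r,p^c\}}{v_a},\qquad \Gamma^r(U)\sim\sum_{a\in U}\frac{p_a^r}{v_a},\qquad \Gamma^c(U)\sim\sum_{a\in U}\frac{p^c}{v_a}.$$

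*Proof.* See Appendix E.1. ∎

The assumption on $f$ holds for all $j$-ary laws, including the slider. By the product formula for $\sinh$, their moment generating functions are products of factors $1+x^2/\lambda^2$. The second derivative of $\log(1+x^2/\lambda^2)$ is maximal at $0$.

The design in the proof rates the entities with $p_a^r<p^c$ and compares the others with near equals. Emphasizing top entities, for instance through $v_a\propto e^{-\theta_a}$, changes the amount spent on an entity but not the signal used for it.

**Corollary 4.2.** Let $f$ be $k_c$-ary and $g$ be $k_r$-ary, with $k_c,k_r\in\{2,3,\dots,\infty\}$. Take i.i.d. standard Gaussian scores, a fixed threshold, a common tolerance and $U=[A]$. As $A\to\infty$, the ratio $\min\{\Gamma^c,\Gamma^r\}/\Gamma$ converges almost surely. Its limit exceeds $1$ if and only if
$$\frac{c_c}{\Phi_f''(0)}>\frac{2c_r}{\Phi_g''(0)}.$$

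*Proof.* The range of the scores is almost surely $O(\sqrt{\log A})$. By Theorem 4.1 and the law of large numbers, the limit is $\min\{p^c,\mathbb Ep_a^r\}/\mathbb E\min\{p^c,p_a^r\}$. Since $p_a^r$ is unbounded, this exceeds $1$ exactly when $p_a^r<p^c$ with positive probability. ∎

For $f=g$, the condition reads $c_c>2c_r$. For example, take binary answers, $\theta_0=0$, and the prices $c_c=8$, $c_r=1$ used by Fageot et al. (2026). One should then rate the entities with $\cosh\theta_a<2$. Ratings alone, comparisons alone and the optimal mix have costs in the proportions $4.19:4:2.07$.

### 4.2 Polarized Catalogues

When the scores have gaps, the benefit is no longer limited by the ratio of prices.

| Comparisons | Ratings | Exponent $\alpha$ |
|---|---|---|
| $k_c=\infty$ | any $k_r$ | $1$ |
| $k_c<\infty$ | $k_r=\infty$ | $2$ |
| $k_c<\infty$ | $k_r<\infty$ | $\max\{1,\ 2(k_r-1)/(k_c-1)\}$ |

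*Table 1. The exponent of the largest benefit of mixing.*

**Theorem 4.3 (Largest benefit).** Let $f$ be $k_c$-ary, let $g$ be $k_r$-ary, and let $U=[A]$. Fix any prices and take $\alpha$ from Table 1.

1. For all $A$ and $\theta$, we have $\min\{\Gamma_1^c,\Gamma_1^r\}\le C\,\Gamma_1^{\alpha}$.
2. For every large $A$, some $\theta$ satisfies $\Gamma_1\le CA$ and $\min\{\Gamma_1^c,\Gamma_1^r\}\ge cA^\alpha$.

*Proof.* See Appendix E.2. ∎

At fixed tolerance, $\delta$ and $m$, our protocol scores these catalogues at cost $A\operatorname{polylog}A$. Every accurate single-signal protocol pays $\Omega(A^\alpha)$.

### 4.3 Intuition

**A comparison has a movable threshold.** In a crowded catalogue, almost every entity has close opponents. A comparison then avoids saturation and informs two entities at once, which explains the factor $2$ in $p^c$.

**The threshold is a stepping stone.** Suppose that half of the entities are almost always liked and the rest almost always disliked. Comparisons resolve each camp cheaply but barely measure the gap between the camps. Ratings cross this gap in two halves. With binary answers, crossing each half costs about the square root of the direct crossing.

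## 5 Conclusion

In SCoRa without embeddings, a resistor network gives the first-order cost of precise scoring, uniformly over the scores. This identifies two benefits of mixing: a constant-factor saving in crowded catalogues, and a saving across gaps that can be polynomial.

Our protocol needs known root laws and independent repeated answers, and its output is not the SCoRa MAP estimator. We have not optimized the logarithmic factors, which are too large for the bounds to be sharp at small budgets. General embeddings are not covered.

## Impact Statement

These results may reduce the human effort needed to score content. The resilience guarantee concerns a bounded number of altered answers. It does not address systematic bias among evaluators.

## References

- Blanchet, J., Chen, N., Glynn, P. (2015). Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. *Winter Simulation Conference*.
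- Chernoff, H. (1953). Locally optimal designs for estimating parameters. *Ann. Math. Statist.* 24.
- Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., Tomkins, A. (2026). Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.
- Dagum, P., Karp, R., Luby, M., Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.* 29.
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
- Fageot, J., Farhadkhani, S., Hoang, L.-N., Villemaud, O. (2024). Generalized Bradley–Terry models for score estimation from paired comparisons. *AAAI*.
- Fageot, J., Grossglauser, M., Hoang, L.-N., Tacchi-Bénard, M., Villemaud, O. (2026). The benefits of diversity: Combining comparisons and ratings for efficient scoring. arXiv:2602.08033.
- Garivier, A., Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
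- Ghosh, A., Boyd, S., Saberi, A. (2008). Minimizing effective resistance of a graph. *SIAM Review* 50.
- Goldberger, M., Rudi, N. (2026a). Optimal top-$k$ identification from pairwise comparisons. arXiv:2607.08979.
- Goldberger, M., Rudi, N. (2026b). Selecting the best few with human evaluators: Adaptively combining ratings and pairwise comparisons. arXiv:2610.26380.
- Han, R., Luo, Y., Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
- Hendrickx, J., Olshevsky, A., Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.
- Jun, K.-S., Jain, L., Mason, B., Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222.
- Li, X., Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.
- Lyons, R., Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.
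- Shah, N., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K., Wainwright, M. (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR* 17.
- Sun, J., Boyd, S., Xiao, L., Diaconis, P. (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review* 48.
- Yang, Y., Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
- Zeng, Q., Wang, X., Shen, J., Liu, X., Kong, F., Zuo, J. (2026). Best arm identification in generalized linear bandits via hybrid feedback. arXiv:2605.05745.

## Appendix A. Geometry of the Network Price

Let $\varphi=(\Phi'')^{-1/2}$ for a regular root law. Bounded support gives $\Phi''\le1$ and $|\Phi'''|\le2\Phi''$. Hence
$$\varphi(x+y)\le e^{|y|}\varphi(x). \tag{2}$$
Regularity says that $\varphi(x)/x\le C\varphi(y)/y$ for $1\le x\le y$. Therefore
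$$c(1+|x|)\le\varphi(x)\le C\varphi(y)\quad\text{if }|x|\le|y|, \tag{3}$$
$$\sum_i\varphi(x_i)\le C\varphi\Big(\sum_ix_i\Big)\quad\text{if all }x_i\ge1. \tag{4}$$

Let $\operatorname{dist}$ be the shortest-path metric for the lengths $d_q$. Diameters refer to this metric. Let $\operatorname{dist}_c$ be its analogue for comparisons only.

In this appendix, tolerances are arbitrary positive numbers. We write $\Gamma^Q$ for the price when only queries in $Q$ are allowed. The following dual is analogous to that of Sun et al. (2006).

**Lemma A.1 (Duality).** Suppose that $Q$ connects $U$. Assign to each vertex $u$ a vector $X_u$, with one coordinate per pair $p=\{a,b\}\subseteq U$. Then
$$\Gamma^Q(U)=\max\Big\{\sum_{p=\{a,b\}}\frac{(X_a^p-X_b^p)^2}{\varepsilon_p^2}\ :\ \|X_u-X_v\|_2\le d_{uv}\text{ for all }(u,v)\in Q\Big\}.$$

*Proof.* For feasible $w$ and $X$, the objective is at most $\sum_p\mathcal E_w(X^p)\le|w|$.

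Conversely, the constraints $1/R_p(w)\ge\varepsilon_p^{-2}$ are strictly feasible, and their left sides are concave and homogeneous. Lagrange duality gives $\lambda_p\ge0$ such that $\Gamma^Q(U)=\sum_p\lambda_p\varepsilon_p^{-2}$ and $\sum_p\lambda_p/R_p(w)\le|w|$ for all $w$ on $Q$. Thus
$$\max_{|w|=1}\ \min_{(h^p)}\ \sum_p\lambda_p\mathcal E_w(h^p)\le1,$$
where each $h^p$ ranges over the functions in the definition of $R_p$. The minimax theorem yields one family with $\sum_p\lambda_p(h_q^p)^2\le d_q^2$ for every $q\in Q$. Take $X^p=\sqrt{\lambda_p}\,h^p$. ∎

**Lemma A.2 (Packing).** If $n\ge2$ entities of $U$ are at mutual distance at least $t$, then $\Gamma_1(U)\ge nt^2/12$. In particular, if $|U|\ge2$, then $|U|+\operatorname{diam}(U)^2\le C\Gamma_1(U)$.

*Proof.* Form $\lfloor n/2\rfloor$ disjoint pairs $p=\{a,b\}$ of these entities. For each, set $X^p_u=(t/2-\operatorname{dist}(u,a))_+$, and set all other coordinates to zero. The supports are disjoint, and the triangle inequality gives $\|X_u-X_v\|_1\le\operatorname{dist}(u,v)$. Each pair contributes $t^2/4$ in Lemma A.1. For the last claim, note that all lengths are at least $c$. ∎

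The next lemma tells us which queries can be left unexplored.

**Lemma A.3 (Localization).** Let $r>\operatorname{diam}(U)$ and $0<\eta\le1$. Let $S$ contain every entity $x$ with $\operatorname{dist}_c(x,U)\le r/\eta$. If $Q$ contains every query inside $S\cup\{0\}$ of length at most $2r$, then $\Gamma^Q(U)\le(1+2\eta)^2\,\Gamma(U)$.

*Proof.* A shortest path between two points of $U$ visits $0$ at most once. Each entity on it is therefore joined to an endpoint by comparisons of total length less than $r$. So the path lies in $Q$.

Let $X$ be optimal in Lemma A.1 for $Q$. Then $X(U)$ lies in a ball of radius $r$. Project all vectors onto this ball. The objective is unchanged, and the constraints now hold for every query inside $S\cup\{0\}$.

Put $\chi(x)=(1-\eta\operatorname{dist}_c(x,U)/r)_+$, which vanishes outside $S$. Define $X'_0=X_0$ and $X'_x=X_0+\chi(x)(X_x-X_0)$. All rating constraints hold for $X'$. For a comparison with $\chi(x)\ge\chi(y)$,
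$$\|X'_x-X'_y\|\le\chi(y)\|X_x-X_y\|+2r\big(\chi(x)-\chi(y)\big)\le(1+2\eta)d_{xy}.$$
Thus $X'/(1+2\eta)$ is feasible for all queries, and $X'=X$ on $U$. ∎

## Appendix B. Proof of Theorem 3.1

We use a two-sided version of the usual change of measure (see Garivier and Kaufmann, 2016). The adversary makes no edits.

Halt the protocol before any query that would bring its spending above $B$. Let $E$ be the event that it stops on its own, so that $\mathbb P_\theta(E)\ge1-\delta$. Let $N_q$ count the uses of $q$, and put $w_q=I_q\mathbb E_\theta N_q$. Then $|w|\le B$.

Fix distinct $a,b\in T^-$. Let $h$ attain the minimum defining $1/R$, where $R=R_{ab}(w)$. Set
$$\tau=\min\{2\varepsilon_+,\ e^{3K\varepsilon_+}\varepsilon_{ab}(\theta)\},\qquad\theta^\pm=\theta\pm\tau h .$$
No score difference moves by more than $\tau\le2\varepsilon_+$. Hence $a$ and $b$ are still targets under $\theta^\pm$, and $\varepsilon_{ab}(\theta^\pm)<\tau$.

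For the successive queries $q_i$ and answers $X_i$, put
$$M=\sum_ih_{q_i}\big(X_i-\Phi_{q_i}'(\theta_{q_i})\big),\qquad V=\sum_ih_{q_i}^2I_{q_i}.$$
The number of queries is bounded, so $\mathbb E_\theta M^2=\mathbb E_\theta V=1/R$. By Taylor's formula and (2), both likelihood ratios $d\mathbb P_{\theta^\pm}/d\mathbb P_\theta$ are at least $e^{-Z}$, where
$$Z=\tau|M|+\tfrac12e^{2\tau}\tau^2V\ge0.$$

An output with $\hat\theta_{ab}\le\theta_{ab}$ is wrong under $\theta^+$, and any other output is wrong under $\theta^-$. Therefore $\mathbb E_\theta[\mathbf 1_Ee^{-Z}]\le2\delta$. Jensen's inequality, conditionally on $E$, gives
$$\mathbb E_\theta Z\ge L':=(1-\delta)\log\frac{1-\delta}{2\delta}.$$
On the other hand, $\mathbb E_\theta Z\le x+x^2/2$ with $x=e^\tau\tau/\sqrt R$. Thus
$$x^2\ge\big(\sqrt{1+2L'}-1\big)^2\ge2Le^{-C/\sqrt L}.$$
It follows that $R_{ab}(w)\le e^{C(\varepsilon_++L^{-1/2})}\varepsilon_{ab}^2/(2L)$ for every pair in $T^-$. Rescaling $w$ proves the theorem. ∎

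## Appendix C. Measuring under Saturation

Set $\Lambda=C_0(\log(A/\delta)+m)$, with $C_0$ a large constant. The condition on $\eta$ in Theorem 3.2, with $c$ small, ensures that $\eta$ is small and that
$$\Lambda\le C(L+m)/\eta,\qquad CA2^{-1/\eta}\le\eta^7\varepsilon_-. \tag{5}$$

Our first tool uses the stopping rule of Dagum et al. (2000).

**Lemma C.1 (Probing a query).** There is a procedure that asks only $q$ and has the following property with probability at least $1-Ce^{-c\Lambda}$. It spends at most $C\eta^{-10}\Lambda d_q^2$ and returns $\theta_q$ within $\eta^5$.

*Proof.* Collect pairs of answers $X,X'$ until the sum of the values $(X-X')^2/4$ reaches $\Lambda$. Let $n$ be the number of pairs. The honest increments lie in $[0,1]$ and have mean $I_q/2$. Edits move the sum by at most $m\le\Lambda/4$. Chernoff bounds give $\Lambda/I_q\le n\le\lceil4\Lambda/I_q\rceil$, except with probability $2e^{-c\Lambda}$.

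Now average $\lceil\eta^{-10}n\rceil$ fresh answers. By Bernstein's inequality, the honest average is within $\eta^5I_q/4$ of $\Phi_q'(\theta_q)$, except with probability $2e^{-c\Lambda}$. Edits add at most $\eta^5I_q/4$. By (2), both values $\Phi_q'(\theta_q\pm\eta^5)$ are more than $\eta^5I_q/2$ away from $\Phi_q'(\theta_q)$. So we return the preimage of the average under $\Phi_q'$. ∎

Our second tool realizes a design with the Gaussian error exponent. It uses the known device of debiasing by a Taylor series with independent factors (see Blanchet et al., 2015).

**Lemma C.2 (Running a design).** Let $w$ use only queries of length at most $d$. Suppose that we know $\tilde\theta_q$ with $|\tilde\theta_q-\theta_q|\le\eta^4$ on its support. Then one can produce scores $\hat\theta$ with the following properties.

1. With probability at least $1-e^{-\Lambda}$, the cost is at most $(1+C\eta)|w|+C\eta^{-7}d^2\Lambda$.
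2. Let $R=R_{ab}(w)<\infty$ and $0<t\le\eta^7$. With probability at least $1-2\exp(-(1-C\eta)t^2/(2R))$,
$$|\hat\theta_{ab}-\theta_{ab}|\le t+\eta^7\varepsilon_-+C\eta^{-2}mR .$$

*Proof.* **Inverting the mean.** Fix $q$. Put $\mu=\Phi_q'(\tilde\theta_q)$ and $s=\Phi_q''(\tilde\theta_q)$. Let $\xi$ be a centered answer with parameter $\tilde\theta_q$. Then
$$H(z):=\frac{\Phi_q'(\tilde\theta_q+z)-\mu}{s}=\frac{\mathbb E[\xi e^{z\xi}]}{s\,\mathbb Ee^{z\xi}}.$$
For complex $|z|\le1/4$, the bound $|\xi|\le2$ gives
$$|\mathbb E[\xi e^{z\xi}]-sz|\le2s|z|^2,\qquad|\mathbb Ee^{z\xi}-1|\le|z|^2.$$
So $H$ is analytic on this disc and $|H(z)-z|\le C|z|^2$, uniformly in $\tilde\theta_q$. By Rouché's theorem and Cauchy's estimates, there is an absolute $\rho\in(0,1]$ such that
$$H^{-1}(y)=y+\sum_{j\ge2}b_jy^j\quad\text{for }|y|<\rho,\qquad|b_j|\le\rho^{-j}.$$

**One measurement.** Let $J=\lceil1/\eta\rceil$. Collect a batch of $\lceil\eta^{-6}/s\rceil$ answers, indexed by $0$, and $J$ batches of $\lceil\eta^{-4}/s\rceil$ answers. Let $Y_i$ be $(\text{mean of batch }i-\mu)/s$, clipped to $[-\rho/2,\rho/2]$. Define
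$$Z=Y_0+\sum_{j=2}^Jb_jY_1\cdots Y_j .$$
Then $|Z|\le1$, and the measurement costs at most $(1+C\eta)\eta^{-6}d_q^2$. One edit moves one $Y_i$ by at most $2\eta^4$, and hence moves $Z$ by at most $C\eta^4$.

Now consider honest answers. Before clipping, each $Y_i$ has mean $y=H(\theta_q-\tilde\theta_q)$, with $|y|\le2\eta^4$. Bernstein's inequality gives $|\mathbb EY_i-y|\le Ce^{-c/\eta^4}$. By independence,
$$|\mathbb EZ-(\theta_q-\tilde\theta_q)|\le C\big(e^{-c/\eta^4}+2^{-J}\big)\le C2^{-1/\eta}.$$
Clipping reduces second moments. Thus $\mathbb EY_0^2\le(1+C\eta)\eta^6$, and $\mathbb EY_i^2\le C\eta^4$ for $i\ge1$. It follows that $\|Z-Y_0\|_{L^2}\le C\eta^4$, so $\mathbb EZ^2\le(1+C\eta)\eta^6$.

**The whole design.** For each $q$, schedule $\lceil\eta^6w_q\rceil$ measurements. Perform each independently with probability $\eta^6w_q/\lceil\eta^6w_q\rceil$. The cost is a sum of independent terms bounded by $C\eta^{-6}d^2$, with mean at most $(1+C\eta)|w|$. Bernstein's inequality gives the first claim.

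Put $\bar\theta_q=\tilde\theta_q+(\eta^6w_q)^{-1}\sum Z$, summing over the performed measurements of $q$. Let $\hat\theta$ minimize $\sum_qw_q(\hat\theta_q-\bar\theta_q)^2$. The normal equations give
$$\hat\theta_{ab}-\theta_{ab}=\sum_q\iota_q(\bar\theta_q-\theta_q),$$
where $\iota$ is the unit current from $a$ to $b$. This current satisfies
$$\sum_q\iota_q^2/w_q=R,\qquad|\iota_q|/w_q\le R,\qquad\sum_q|\iota_q|\le A.$$
The second bound is the maximum principle. The third holds because the current is a mixture of simple paths.

With honest answers, the error has mean at most $CA2^{-1/\eta}\le\eta^7\varepsilon_-$ in absolute value. Its random part is a sum of independent terms bounded by $\eta^{-6}R$, with total variance at most $(1+C\eta)R$. Since $\eta^{-6}t\le\eta$, Bernstein's inequality gives the stated probability. Each edit adds at most $C\eta^{-2}R$. ∎

## Appendix D. Proof of Theorem 3.2

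The pilot uses $O(A^2)$ coarse tests, probes and calls to Lemma C.2. Given valid inputs, each fails with probability at most $Ce^{-c\Lambda}$. For large $C_0$, they all succeed, together with the cost bound of the final phase, with probability at least $1-\delta/2$. We analyze the pilot on this event. If a step is undefined, the protocol stops with an arbitrary output.

### D.1 Landmarks

A *coarse test* averages $C\Lambda$ answers to $q$ and compares the result with $\pm(\Phi_q'(1)+\Phi_q'(2))/2$. By Hoeffding's inequality, and despite the edits, it returns a true statement among $\theta_q>1$, $\theta_q<-1$ and $|\theta_q|<2$.

Process the entities one at a time, using coarse tests to run a binary search in a sorted list of *landmarks*. If an entity is declared within $2$ of a landmark, attach it to that landmark. Otherwise insert it as a new landmark, attached to itself. This costs $C\Lambda A\log A$. It produces landmarks $z_1,z_2,\dots$ whose scores decrease by more than $1$ at each step.

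Run the same search for vertex $0$, using ratings, without inserting it. This gives at most two *pivots*: either a landmark within $2$ of $\theta_0$, or the landmarks adjacent to the position of $\theta_0$.

A *rung* is a comparison of consecutive landmarks. Let $D_c$ be the path metric of the rungs. Let $D$ be the path metric of the rungs together with the ratings of landmarks.

By (2), moving each endpoint of a query to its landmark multiplies its length by at most $C$. By (4), so does splitting a comparison of landmarks into rungs. Hence, on landmarks,
$$\operatorname{dist}\le D\le C\operatorname{dist},\qquad D_c\le C\operatorname{dist}_c. \tag{6}$$

The *candidates* of an interval of landmarks are its endpoints and the pivots it contains. Some candidate is at most $4$ farther from $\theta_0$ than the closest landmark of the interval. By (2) and (3), its rating is at most $C$ times as long as the rating of any entity attached to the interval.

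### D.2 Linking Two Landmarks

**Lemma D.1.** Given distinct landmarks $u,v$, the pilot can find a path between them of length at most $CD(u,v)$ and estimate $\theta_{uv}$ within $3\eta^7$. The cost is at most $C\eta^{-14}\Lambda D(u,v)^2$.

*Proof.* Each query has a single probe, which may be paused and resumed. To *test $q$ at scale $t$*, run its probe until it stops or has spent $C\eta^{-10}\Lambda t^2$ in total. The query *passes* if the probe has stopped with an estimated length $\tilde d_q\le2t$. Every query with $d_q\le t$ passes, and estimated lengths are correct within a factor $2$. The test costs at most $C\eta^{-10}\Lambda\min\{d_q,t\}^2$.

To *walk from $u$ at scale $t$*, test successive rungs in each direction. Stop before a rung that fails or that brings the estimated length in that direction above $2t$. The resulting interval contains all landmarks within $D_c$-distance $t$ of $u$, and none beyond $4t$. The walk costs at most $C\eta^{-10}\Lambda t^2$.

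For $t=1,2,4,\dots$, walk from $u$ and from $v$, and test the ratings of the candidates of both intervals. Stop when the first interval contains $v$, or when a rating passes in each interval. The passed queries then contain a simple path from $u$ to $v$ of length at most $16t$.

A shortest $D$-path either follows rungs only or visits $0$ once. By the property of candidates, the search stops at some $t\le CD(u,v)$. Its costs form a geometric sum.

Let $\ell$ be the estimated length of the path. Put $w_q=\eta^{-14}\Lambda\ell/\tilde d_q$ on it. Then $R_{uv}(w)=\eta^{14}/\Lambda$ and $|w|\le C\eta^{-14}\Lambda\ell^2$. Apply Lemma C.2 with deviation $\eta^7$. ∎

### D.3 Locating the Useful Vertices

Put $G=A+\Gamma_1(T^+)$. Let $j$ be the first index such that at least $k$ entities are attached to $z_1,\dots,z_j$. Then $|\theta_{z_j}-\theta_{(k)}|\le2$. So each of $z_1,\dots,z_j$ is within $2$ in score of a member of $T^+$. Conversely, each member of $T^+$ is within $3$ of one of them.

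Consequently, if $n\ge2$ of these landmarks are at mutual $D$-distance at least $t$, then
$$nt^2\le CG. \tag{7}$$
For $t\le C$, this follows from $n\le A$. For larger $t$, move the landmarks to nearby members of $T^+$ and apply (6) and Lemma A.2.

**Lemma D.2.** For disjoint intervals $[u_i,v_i]$ of $z_1,\dots,z_j$, we have $\max_iD(u_i,v_i)^2\le CG$ and $\sum_iD(u_i,v_i)^2\le CG\log A$.

*Proof.* Suppose that $n\ge1$ intervals satisfy $D(u_i,v_i)\ge t>0$. Each has an endpoint at $D$-distance at least $t/2$ from vertex $0$. Keep such an endpoint from every second one of these intervals.

A path between two kept endpoints either visits $0$ or crosses a whole intervening interval by rungs. In both cases its length is at least $t$. Thus (7) gives $nt^2\le CG$. If $n\le2$, use the two endpoints of one interval instead. The $i$-th largest value of $D^2$ is therefore at most $CG/i$. ∎

**The targets.** Number $z_1,\dots,z_j$ from $0$. Using Lemma D.1, link each $i\ge1$ to $i-2^\nu$, where $2^\nu$ is the largest power of two dividing $i$. The links form a tree of depth $O(\log A)$, and those with the same $\nu$ span disjoint intervals. By Lemma D.2, the tree costs at most $C\eta^{-14}\Lambda G\log^2A$.

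Let $\ell_*$ be the largest estimated length of the paths found, with $\ell_*=0$ if $j=1$. Set $r=C(1+\ell_*)/\eta$. Since $\log A\le c/\eta$,
$$\operatorname{diam}(T^+)<r,\qquad r^2\le CG/\eta^2 .$$

**The entities below them.** Walk downward from $z_j$ at scale $t=Cr/\eta$, reaching $z_{j'}$. Link $z_j,\dots,z_{j'}$ by a second tree of the same form. For each $\nu$, the $D$-distances of its links sum to at most $4t$. This tree therefore costs at most
$$C\eta^{-14}\Lambda t^2\log A\le C\eta^{-19}\Lambda G.$$

Let $S$ be the set of entities attached to $z_1,\dots,z_{j'}$. We claim that it contains every $x$ with $\operatorname{dist}_c(x,T^+)\le r/\eta$. By (6), the landmark of $x$ is within $D_c$-distance $Cr/\eta$ of some $z_i$ with $i\le j$. If it lies below $z_j$, it is at least as close to $z_j$, so the walk reaches it.

Probe the comparison of each non-landmark in $S$ with its landmark. This costs at most $C\eta^{-10}\Lambda A$.

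**The threshold.** Test at scale $Cr$ the ratings of the candidates of $[z_1,z_{j'}]$. If one passes, its probe locates $\theta_0$, and we put $S'=S\cup\{0\}$. Otherwise every rating of an entity in $S$ is longer than $2r$, and we put $S'=S$.

Every vertex of $S'$ is joined to $z_1$ by $O(\log A)$ links and at most one probe. Adding up the estimates gives scores $\tilde\theta$ on $S'$ whose differences are all correct within $\eta^4$. By (5), the whole pilot costs at most $C\eta^{-20}(L+m)G$.

### D.4 The Final Phase

Let $\tilde\theta_{(k)}$ be the $k$-th largest estimate on $S$, and put $U=\{a\in S:\tilde\theta_a\ge\tilde\theta_{(k)}-\eta^4\}$. Then $T\subseteq U\subseteq T^+$. The estimated tolerances $\tilde\varepsilon_{ab}$ on $U$ and the estimated lengths inside $S'$ are correct within a factor $e^{C\eta^4}$. Define
$$t_{ab}=\min\Big\{(1-\eta)\tilde\varepsilon_{ab},\ \frac{\eta^7L}{L+m}\Big\}.$$

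Let $Q$ consist of the queries inside $S'$ of estimated length at most $3r$. It satisfies the hypothesis of Lemma A.3 for $U$. Using the estimated lengths, compute the cheapest design $w$ on $Q$ with $R_{ab}(w)\le t_{ab}^2$ on $U$.

The sum of two designs meets the smaller of their tolerances. Lemma A.3 therefore gives
$$|w|\le(1+C\eta)\Gamma(T^+)+C\eta^{-14}(1+m/L)^2\,\Gamma_1(T^+).$$

Run Lemma C.2 on the design $2(1+C\eta)\log(4/\delta)\,w$ and output its scores. For $a,b\in T$, except with probability $\delta/2$, the error is at most
$$t_{ab}+\eta^7\varepsilon_-+C\eta^{-2}mt_{ab}^2/L\ \le\ (1+C\eta^5)t_{ab}+\eta^7\varepsilon_-\ \le\ \varepsilon_{ab}.$$
Together with the failure probability of the pilot, this proves $(\delta,m)$-accuracy. The cost bound follows by adding the cost of the pilot to Lemma C.2(1), with $d\le4r$. ∎

### D.5 Single Signals

The proof of Theorem 3.1 produces a design supported on the allowed queries, so it applies to either signal alone.

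For Theorem 3.2 with comparisons only, give ratings infinite length and skip every step that would ask one. With ratings only and $k=A$, replace the pilot by one probe of each rating, and let $Q$ be the set of all ratings. This suffices because $\Gamma_1^r([A])\ge\sum_ad_{a0}^2$.

## Appendix E. Proofs of Section 4

### E.1 Crowded Catalogues (Theorem 4.1)

Put $p_a=\min\{p_a^r,p^c\}$ and $\Sigma=\sum_{a\in U}p_a/v_a$, and fix $\gamma\in(0,1)$. By (2), all squared lengths inside $U\cup\{0\}$ are $n^{o(1)}$. So are the ratios $v_a/v_b$. Any quantity bounded by $n^{o(1)}/\min_av_a$ is therefore $o(\Sigma)$.

**Lower bound.** Let $w$ be feasible, and let $W_a$ be the total conductance at $a$. Split the cost of each comparison equally between its endpoints. Since $\Phi_f''\le\Phi_f''(0)$, this gives $|w|\ge\sum_{a\in U}p_aW_a$.

Consider the test function equal to $1/W_a$ at $a$, to $-1/W_b$ at $b$, and to zero elsewhere. It gives
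$$v_a+v_b\ge R_{ab}(w)\ge\frac{1/W_a+1/W_b}{1+2w_{ab}/(W_a+W_b)}.$$
Call $a$ *deficient* if $1/W_a>(1+\gamma)v_a$. Two deficient entities must satisfy $w_{ab}>\gamma W_a/2$. There are thus at most $1+2/\gamma$ of them, and $|w|\ge(1-o(1))\Sigma/(1+\gamma)$.

**Upper bound.** Effective resistance is a metric, so it suffices to ensure $R_{a0}\le v_a$ for all $a\in U$. Partition the scores into $o(\log n)$ bins of width $\gamma$.

If some member of a bin has $p_a^r\le p^c$, rate each member $b$ with conductance $1/v_b$. This costs at most $e^{2\gamma}$ times the contribution of the bin to $\Sigma$.

Otherwise, let the bin have $N$ members, and let $v$ be their smallest $v_a$. Give each pair in the bin conductance $(1+\gamma)/(Nv)$. Give each rating in the bin conductance $(1+1/\gamma)/(Nv)$. Route a unit flow from $a$ by spreading it evenly over the bin and then sending it to $0$. By Thomson's principle,
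$$R_{a0}\le\frac v{1+\gamma}+\frac{\gamma v}{1+\gamma}=v.$$
The comparisons cost at most $e^{C\gamma}$ times the contribution of the bin to $\Sigma$. The ratings of all such bins together cost $o(\Sigma)$. Letting $\gamma\to0$ gives $\Gamma(U)\sim\Sigma$.

For a single signal, use $p_a=p_a^r$ or $p_a=p^c$ in the lower bound. For ratings only, apply the first construction to every bin. For comparisons only, apply the second, with a fixed entity of $U$ in place of vertex $0$. ∎

### E.2 Polarized Catalogues (Theorem 4.3)

For finite scales, write $s_c=2/(k_c-1)$ and $s_r=2/(k_r-1)$.

**Upper bound.** Apply Lemma A.3 with $S=U=[A]$, $\eta=1$ and $r=2\operatorname{diam}(U)$. Together with Lemma A.2, it gives a feasible design $w$ with $|w|\le9\Gamma_1$ that uses only queries with $d_q^2\le C\Gamma_1$. If $w$ uses no rating, we are done, since $\Gamma_1\ge c$.

Otherwise, let $W=\sum_aw_{a0}$. Minimizing the energy over $h_0$ replaces the ratings by comparisons of conductance $w_{a0}w_{b0}/W$. This star–mesh transform preserves all resistances between entities. If
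$$d_{ab}^2\le M(d_{a0}^2+d_{b0}^2)$$
for all rated $a,b$, the new comparisons cost at most $M|w|$.

- If $k_c=\infty$, then $d_{ab}^2\le C(1+\theta_{ab}^2)$. By (3), we can take $M=C$.
- If both scales are finite, then $d_{ab}^2\le C\max\{d_{a0}^2,d_{b0}^2\}^{2s_c/s_r}$. We can take $M=C\Gamma_1^{\alpha-1}$.

In both cases, $\Gamma_1^c\le C\Gamma_1^\alpha$.

It remains to treat $k_r=\infty>k_c$. Since $w$ uses a rating, (3) gives $|\theta_{a0}|\le C\sqrt{\Gamma_1}$ for some $a$. It also gives $|\theta_{ab}|\le C\operatorname{dist}(a,b)\le C\sqrt{\Gamma_1}$ for every $b$. All ratings therefore have squared length at most $C\Gamma_1$. Hence
$$\Gamma_1^r\le2\sum_bd_{b0}^2\le CA\,\Gamma_1\le C\Gamma_1^2.$$

**Sharpness.** Set $\theta_0=0$. If $\alpha=1$, take all scores equal to $0$ and use Lemma A.2.

Suppose that both scales are finite and $\alpha>1$. Put $\Delta=(\log A)/s_r$ and $n=\lceil\alpha s_c/s_r\rceil$. Place a ladder of $n$ entities at $\Delta+i(\log A)/s_c$, for $1\le i\le n$. Split the other entities as evenly as possible between two camps at $\pm\Delta$.

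Join each camp by a star of comparisons and rate the two centers. Join the ladder to the upper center by consecutive comparisons. This tree has a bounded number of edges on each path, so a constant conductance on each edge is feasible. It has $n+2$ edges of squared length $O(A)$, and its other edges have bounded length. Thus $\Gamma_1\le CA$.

A feasible design has conductance at least $1$ across every cut that separates two entities. Cutting between negative and positive scores gives $\Gamma_1^c\ge ce^{2s_c\Delta}=cA^\alpha$. Isolating the top entity gives $\Gamma_1^r\ge cA^{ns_r/s_c}\ge cA^\alpha$.

Finally, if $k_r=\infty>k_c$, use two camps at $\pm\sqrt A$ and no ladder. The same tree gives $\Gamma_1\le CA$. On the other hand, $\Gamma_1^r\ge\sum_ad_{a0}^2\ge cA^2$ and $\Gamma_1^c\ge ce^{2s_c\sqrt A}\ge cA^2$. ∎
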